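# Exact Linear Rates of the Decentralized ADMM without Smoothness or Strong Convexity of Any Single Agent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard linear rate of the decentralized alternating direction method of multipliers (ADMM) is an upper bound that requires every local objective function to be strongly convex and smooth. This paper weakens both requirements and replaces the bound by exact values. Each agent has a semidefinite lower curvature bound, and an upper curvature bound along a subspace only. The ADMM converges linearly if the lower bounds have a positive definite sum and the nonsmooth directions of different agents are linearly independent. When the lower bounds lie strictly below the upper ones, both conditions are necessary for a uniform rate. Under these two conditions, on every connected network, we find the best one-step contraction constant for every penalty. We also find the exact worst-case R-linear rate for every penalty that meets an explicit smallness condition. For strongly convex agents, this range contains a penalty whose iteration count grows as the square root of a joint condition number of the objectives and the network.

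***Index Terms***— Network consensus optimization, alternating direction method of multipliers, exact worst-case rate, nonsmooth objectives

## 1. INTRODUCTION

In sensor networks, power grids and distributed learning, the data are spread over agents that talk only to their neighbors. A basic task for $L$ such agents is *decentralized consensus optimization*,

$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),\tag{1}$$

where $f_i$ is private to agent $i$. Shi, Ling, Yuan, Wu and Yin [1, 2] showed that the ADMM solves (1) at a linear rate if every $f_i$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient. In their theorem, a squared primal-dual error shrinks by a factor $1+\delta$ per iteration. After tuning, their $\delta$ has the order $\min\{\kappa_G^{-2},(\kappa_f\kappa_G)^{-1}\}$, where $\kappa_f=M_f/m_f$ and $\kappa_G$ is a condition number of the graph.

That theorem does not give the true worst-case rate on a given network. It also stops applying once an agent has a private constraint, a nonsmooth regularizer, or too few measurements. We treat both issues.

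### 1.1. Our Contributions

We keep the algorithm of [1]. Its hypotheses on the objectives are replaced by Assumptions 2–4 below, under which no $f_i$ needs to be smooth or strongly convex. There are three results.

First, Theorem 1 gives a global R-linear rate for every penalty. When the penalty meets an explicit smallness condition, this rate is exactly the worst case on the given network, over quadratic and nonquadratic objectives alike. In the setting of [1], the exact range contains a penalty for which $O(\sqrt{\kappa_f}\,\kappa_G\log(1/\epsilon))$ iterations suffice. For larger penalties we claim only an upper bound.

Second, Theorem 2 gives the largest $\delta$ for which the one-step inequality of [1] is true, for every network and every penalty.

Third, Theorem 3 shows that no uniform linear rate exists without Assumption 4, provided that the lower curvature bounds lie strictly below the upper ones.

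### 1.2. Related Work

For the centralized ADMM, linear rates are known under strong convexity with rank conditions [3] and under polyhedral structure [4]. The tight bounds of [5] need a constraint matrix of full row rank, which the decentralized formulation lacks in general.

For networks, Makhdoumi and Ozdaglar [6] obtain the factor $\sqrt{\kappa_f}$ for a node-based variant, with a linear dependence on the inverse algebraic connectivity. Ma, Li and Giannakis [7] give a bound for a weighted hybrid variant and report it to be tight for a certain class of problems. The closest exact result is due to Iutzeler et al. [8], who express the asymptotic rate of one instance as a spectral radius when the objectives are twice differentiable at the solution. França and Bento [9] compute the exact rate for a particular quadratic problem. Theorem 1 instead covers a whole class of objectives, holds from the first iteration, and needs no derivatives.

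Maros and Jaldén [10] require strong convexity of the sum only, but keep every agent smooth. Alghunaim et al. [11] show that arbitrary agent-specific nonsmooth terms rule out a worst-case linear rate. Yuan and Xiao [12] obtain a linear rate for Proximal-Tracking under an upper Lipschitz condition on the subdifferentials. We restrict only the directions on which the nonsmooth terms depend. The order $\sqrt{\kappa_f}\,\kappa_G$ is the one reached on smooth strongly convex problems by the optimal accelerated methods of [13, 14].

Our proof borrows three tools. The auxiliary filter is a time-domain form of a Zames–Falb multiplier [15], adapted to rates in [16, 17]. Inequality (14) is a subspace version of the interpolation inequality in [18]. Lyapunov terms of the form "function value minus a quadratic" appear in the analysis of the triple momentum method [19].

## 2. DECENTRALIZED CONSENSUS OPTIMIZATION

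Agent $i$ is described by symmetric $N\times N$ matrices $0\preceq P_i\preceq Q_i$ and a subspace $\mathcal S_i\subseteq\mathbb R^N$.

**Assumption 1.** The network is a connected undirected graph on $L\ge2$ agents. Each edge yields two arcs.

**Assumption 2.** Each $f_i:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper and closed, and $f_i(\tilde x)-\frac12\tilde x^TP_i\tilde x$ is convex.

**Assumption 3.** If $g\in\partial f_i(\tilde x)$ and $d\in\mathcal S_i$, then $f_i(\tilde x+d)\le f_i(\tilde x)+\langle g,d\rangle+\frac12d^TQ_id$.

**Assumption 4.** We have $\sum_iP_i\succ0$. Moreover, if $n_i\in\mathcal S_i^\perp$ and $\sum_in_i=0$, then every $n_i$ is zero.

The setting of [1] is $P_i=m_fI$, $Q_i=M_fI$, $\mathcal S_i=\mathbb R^N$. Another example is $f_i(\tilde x)=\|y_i-\Phi_i\tilde x\|^2+\rho_i(\tilde x_{[i]})$. Here the $\tilde x_{[i]}$ are disjoint blocks of coordinates, the $\rho_i$ are arbitrary proper closed convex functions, and only the stacked matrix of all $\Phi_i$ needs full column rank. One takes $P_i=Q_i=2\Phi_i^T\Phi_i$ and $\mathcal S_i=\{d:d_{[i]}=0\}$.

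Stack the local copies into $x\in\mathbb R^{LN}$. Put $f(x)=\sum_if_i(x_i)$, $P=\mathrm{diag}(P_i)$, $Q=\mathrm{diag}(Q_i)$ and $\mathcal S=\prod_i\mathcal S_i$, and let $\mathcal C=\{x:x_1=\dots=x_L\}$. The second part of Assumption 4 says that $\mathcal S^\perp\cap\mathcal C^\perp=\{0\}$, that is, $\mathcal S+\mathcal C=\mathbb R^{LN}$.

We call $f$ *admissible* if it satisfies Assumptions 2 and 3. With $\iota_{\mathcal S}$ the indicator function of $\mathcal S$, the two extreme admissible functions are

$$f_{\rm soft}(x)=\tfrac12x^TPx,\qquad f_{\rm stiff}(x)=\tfrac12x^TQx+\iota_{\mathcal S}(x).$$

Define $M_\pm$ by $(M_\pm^Tx)_{ij}=x_i\pm x_j$ for each arc $(i,j)$. Then $L_-=\frac12M_-M_-^T$ is the Laplacian, with kernel $\mathcal C$, and $L_+=\frac12M_+M_+^T$ is the signless Laplacian. Their mean $W\succ0$ is the degree matrix. We write $\langle x,y\rangle_Z=x^TZy$ and $\|x\|_Z^2=x^TZx$, and shorten the subscripts $L_\pm$ to $\pm$. The ADMM of [1] with penalty $c>0$ is

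$$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)+\langle M_-\beta^k-cM_+z^k,x\rangle+c\|x\|_W^2,\\ z^{k+1}&=\tfrac12M_+^Tx^{k+1},\qquad \beta^{k+1}=\beta^k+\tfrac c2M_-^Tx^{k+1}.\end{aligned}\tag{2}$$

It starts from any $x^0$, with $z^0=\frac12M_+^Tx^0$ and $\beta^0\in\mathrm{range}(M_-^T)$.

**Lemma 1.** Under Assumptions 1–4, there is exactly one pair $x^*\in\mathcal C$, $\beta^*\in\mathrm{range}(M_-^T)$ such that $g^*:=-M_-\beta^*\in\partial f(x^*)$.

*Proof.* By Assumption 3, $\mathrm{dom}f$ contains a translate of $\mathcal S$, so $\mathrm{dom}f+\mathcal C=\mathbb R^{LN}$. Hence $\mathcal C$ meets the relative interior of $\mathrm{dom}f$, and $\partial(f+\iota_{\mathcal C})=\partial f+\mathcal C^\perp$ on $\mathcal C$ [20, Cor. 6.6.2 and Thm. 23.8]. On $\mathcal C$ the function $f$ is strongly convex. It therefore has a unique minimizer $x^*$ there, and some $g^*\in\partial f(x^*)$ lies in $\mathcal C^\perp=\mathrm{range}(M_-)$.

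If $g'$ is another such subgradient, Assumption 3 gives $t\langle g'-g^*,d\rangle\le\frac{t^2}2\|d\|_Q^2$ for all $t\in\mathbb R$ and $d\in\mathcal S$. So $g'-g^*$ is orthogonal to $\mathcal S+\mathcal C$ and vanishes. Finally, $M_-$ is injective on $\mathrm{range}(M_-^T)$. $\square$

The rates will be stated through nonnegativity modulo consensus. For a symmetric matrix $Z$, we write $Z\trianglerighteq0$ if for every $\phi\in\mathbb R^{LN}$ there is a $\phi'\in\mathcal S\cap(\phi+\mathcal C)$ with $\phi'^TZ\phi'\ge0$. Adding a positive semidefinite matrix preserves this property.

**Lemma 2.** Let Assumptions 1 and 4 hold.

(a) We have $P+tL_-\succ0$ for all $t>0$. For each symmetric $Z$, we have $tL_-+Z\trianglerighteq0$ for all large $t$.

(b) Let $Z_t$ be symmetric and continuous in $t>0$, with $Z_t\trianglerighteq0$ for $0<t<t_*$. Suppose that $Z_{t_*}$ is negative definite on $\mathcal C$. Then $Z_{t_*}\trianglerighteq0$. Moreover, either $Z_t\trianglerighteq0$ for all $t$ near $t_*$, or $Z_{t_*}v\in\mathcal S^\perp$ for some nonzero $v\in\mathcal S$.

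*Proof.* Write $\mathcal S=(\mathcal S\cap\mathcal C)\oplus\mathcal T$. Each coset of $\mathcal C$ meets $\mathcal S$ in $\tau+(\mathcal S\cap\mathcal C)$ for exactly one $\tau\in\mathcal T$. Part (a) holds because $P$ is positive definite on $\mathcal C$ and $L_-$ is positive definite on $\mathcal T$.

For (b), restrict the form $Z_t$ to $\mathcal S$. Near $t_*$ its block on $\mathcal S\cap\mathcal C$ is negative definite. Maximizing over that block shows that $Z_t\trianglerighteq0$ exactly when the Schur complement on $\mathcal T$ is positive semidefinite. This complement is continuous in $t$, so it is semidefinite at $t_*$. If it is definite, the first alternative holds. Otherwise the restricted form is singular, which is the second. $\square$

**Remark 1.** Suppose that $\mathcal S=\mathbb R^{LN}$ and that $Z=Z_0\otimes I_N$ is negative definite on $\mathcal C$. Then $Z\trianglerighteq0$ says that the second smallest eigenvalue of the $L\times L$ matrix $Z_0$ is nonnegative.

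## 3. CONVERGENCE RATE ANALYSIS

As in [1], let $u=(z,\beta)$, $u^*=(\frac12M_+^Tx^*,\beta^*)$ and $\|u\|_G^2=c\|z\|^2+\frac1c\|\beta\|^2$. Put $v^k=x^k-x^*$, and choose $\phi^0$ with $\beta^0-\beta^*=\frac c2M_-^T\phi^0$. Since $2W=L_++L_-$, iteration (2) is equivalent to the following recursion for $k\ge1$:

$$g^k-g^*+cL_-\phi^k+cL_+(v^k-v^{k-1})=0,\qquad\phi^k=\phi^{k-1}+v^k,\qquad g^k\in\partial f(x^k).\tag{3}$$

In these variables,

$$\|u^k-u^*\|_G^2=\tfrac c2e^k,\qquad e^k:=\|v^k\|_+^2+\|\phi^k\|_-^2.\tag{4}$$

For $a>0$ let $H_a=P+\frac c{2+a}L_-$, and consider the conditions

$$a(3+2a)\,cL_+\preceq\theta H_a\quad\text{for some }\theta\in(0,1),\tag{5}$$

$$\tfrac caL_-+caL_+-Q\trianglerighteq0.\tag{6}$$

By Lemma 2(a), both hold for all small $a$, whatever $c$ is. Condition (5) persists, with the same $\theta$, when $a$ or $c$ decreases. Define

$$a_*=\inf\{a>0:\ \text{(6) fails}\}\in(0,\infty].\tag{7}$$

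**Theorem 1.** Let Assumptions 1–4 hold.

(a) If $a>0$ satisfies (5) and (6), then for all $k\ge0$,

$$\|x^{k+1}-x^*\|_{H_a}^2\le\frac{16(1+a)}{(1-\theta)^2}\,(1+a)^{-2k}\,\|u^0-u^*\|_G^2.\tag{8}$$

Also $\|u^k-u^*\|_G=O((1+a)^{-k})$.

(b) Suppose that $a_*$ is finite and satisfies (5). Then (8) holds with $a=a_*$, and $f_{\rm stiff}$ has a trajectory $x^k-x^*=(1+a_*)^{-k}v$ with $v\ne0$. Consequently, over all admissible $f$ and all starting points,

$$\max\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}=\frac1{1+a_*}.\tag{9}$$

*Proof.* Dividing $f,P,Q,\beta$ by $c$, we may take $c=1$. Put

$$r=1+a,\qquad\varepsilon=\frac1{2+a},\qquad q=1+\varepsilon a=2r\varepsilon.$$

An omitted superscript means $k\ge1$. For a vector sequence let $\dot y=ry^k-y^{k-1}$, and for a scalar sequence let $\Delta X=r^2X^k-X^{k-1}$. Every symmetric bilinear form $B$ satisfies

$$\Delta B(y,y)=2rB(y,\dot y)-B(\dot y,\dot y).\tag{10}$$

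Given $\mu>0$ with $\mu L_+\preceq H_a$, define

$$F(v)=f(x^*+v)-f(x^*)-\langle g^*,v\rangle+\tfrac12v^T(\varepsilon L_--\mu L_+)v$$

and $\tilde Q=Q+\varepsilon L_--\mu L_+\succeq H_a-\mu L_+$. By Assumption 2, $F-\frac12\|\cdot\|^2_{H_a-\mu L_+}$ is closed and convex, and takes its minimum value $0$ at the origin. Together with Assumption 3, this gives

$$F(v)\ge\tfrac12\|v\|^2_{H_a-\mu L_+},\qquad F(v+d)\le F(v)+\langle h,d\rangle+\tfrac12\|d\|^2_{\tilde Q}\tag{11}$$

for $h\in\partial F(v)$ and $d\in\mathcal S$. By (3),

$$h^k:=-L_+\big((1+\mu)v^k-v^{k-1}\big)-L_-(\phi^k-\varepsilon v^k)\in\partial F(v^k).\tag{12}$$

For part (a) we choose $b=ar$ and $\mu=a+2b=a(3+2a)$, and set $\nu=2ab/q=a^2/\varepsilon$. Note that

$$1+\mu=r+2b=r^2+b.\tag{13}$$

*Step 1: a convex function of the subgradient.* By (5), $H_a-\mu L_+\succeq(1-\theta)H_a\succ0$. So $F$ is strongly convex, its conjugate $F^*$ is finite, and every vector is a subgradient of $F$ at some point. Since $\tilde Q\succ0$, there is a matrix $R\succeq0$ with

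$$\tfrac12\|h\|_R^2=\max_{d\in\mathcal S}\big\{\langle h,d\rangle-\tfrac12\|d\|_{\tilde Q}^2\big\}.$$

In particular, $|\langle h,d\rangle|\le\|h\|_R\|d\|_{\tilde Q}$ for $d\in\mathcal S$.

Let $h\in\partial F(v)$ and let $h'$ be arbitrary. In $F^*(h')\ge\langle h',v+d\rangle-F(v+d)$, use (11) and maximize over $d\in\mathcal S$. This yields $F^*(h')\ge F^*(h)+\langle h'-h,v\rangle+\frac12\|h'-h\|_R^2$. In terms of $\psi=F^*-\frac12\|\cdot\|_R^2$ and $p=v-Rh$, it reads

$$\psi(h')\ge\psi(h)+\langle h'-h,p\rangle.\tag{14}$$

Hence $\psi$ is convex, and the case $v=h=0$ gives $\psi\ge\psi(0)=0$. Put $\pi=\langle h,p\rangle-\psi(h)$. From (14) with $h'=0$, and from $F(v)=\langle h,v\rangle-F^*(h)$,

$$\pi\ge0,\qquad F(v)=\pi+\tfrac12\|h\|_R^2.\tag{15}$$

*Step 2: a nonnegative quadratic form.* For arbitrary $v$ and $\chi$, let $\xi=-L_+v-L_-\chi$. We claim that

$$\Omega(v,\chi):=\|v\|_+^2+2b\|\xi\|_R^2-\nu\|\chi\|_-^2\ge0.\tag{16}$$

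By (6), some $\chi'\in\mathcal S\cap(\chi+\mathcal C)$ satisfies

$$\|\chi'\|^2_{\tilde Q}+2b\|\chi'\|_+^2=\|\chi'\|_Q^2-a\|\chi'\|_+^2+\varepsilon\|\chi\|_-^2\le\tfrac qa\|\chi\|_-^2.$$

The Cauchy–Schwarz inequality then gives

$$\|\chi\|_-^2=-\langle\chi',\xi\rangle-\langle\chi',v\rangle_+\le\Big(\tfrac qa\|\chi\|_-^2\Big)^{1/2}\Big(\|\xi\|_R^2+\tfrac1{2b}\|v\|_+^2\Big)^{1/2},$$

which proves (16).

*Step 3: the Lyapunov function.* For the analysis only, define

$$\chi^0=0,\qquad(1+\mu)\chi^k=\chi^{k-1}+\phi^k-\varepsilon v^k,$$

$$\xi^k=-L_+v^k-L_-\chi^k,\qquad\omega^k=\phi^k-a\chi^k,\qquad\Psi^k=\psi(\mu\xi^k)/\mu.$$

By (13), $\dot\chi+2b\chi=\phi-\varepsilon v$. By (3), $\dot\phi=a\phi+v$. Therefore $\dot\omega=qv+2ab\chi=q(v+\nu\chi)$. Since $b-a=\varepsilon\nu$, we also have $\dot\chi+b\chi=\omega-\varepsilon(v+\nu\chi)$. Together with (12), these relations give

$$h=\dot\xi+2b\xi,\qquad v=\tfrac1q\dot\omega-\nu\chi,\qquad\dot\chi+b\chi=\omega-\tfrac1{2r}\dot\omega.\tag{17}$$

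Now $h-b\xi=-L_+(\dot v+bv)-L_-(\dot\chi+b\chi)$. Using (17) and (10),

$$\begin{aligned}-\langle h-b\xi,v\rangle&=\langle v,\dot v\rangle_++b\|v\|_+^2+\tfrac1{2rq}\Delta\|\omega\|_-^2-\nu\langle\chi,\dot\chi\rangle_--\nu b\|\chi\|_-^2,\\ \langle h-b\xi,Rh\rangle&=\|\dot\xi\|_R^2+3b\langle\xi,\dot\xi\rangle_R+2b^2\|\xi\|_R^2.\end{aligned}$$

Adding the two lines, we obtain

$$\begin{aligned}-\langle h-b\xi,p\rangle={}&\big[\langle v,\dot v\rangle_++2b\langle\xi,\dot\xi\rangle_R-\nu\langle\chi,\dot\chi\rangle_-\big]+b\,\Omega\\&+\tfrac1{2rq}\Delta\|\omega\|_-^2+b\langle\xi,\dot\xi\rangle_R+\|\dot\xi\|_R^2.\end{aligned}$$

The bracket is the bilinear form of $\Omega$ evaluated at $(v,\chi)$ and $(\dot v,\dot\chi)$. By (10) and (16), it is at least $\Delta\Omega/(2r)$. Likewise $\langle\xi,\dot\xi\rangle_R\ge\Delta\|\xi\|_R^2/(2r)$. Dropping $b\,\Omega\ge0$, we get

$$-2r\langle h-b\xi,p\rangle\ge\Delta\big(\Omega+\tfrac1q\|\omega\|_-^2+b\|\xi\|_R^2\big)+2r\|\dot\xi\|_R^2.\tag{18}$$

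We next bound the same inner product from the other side. By (13) and (17), $(1+\mu)\xi^k=\xi^{k-1}+h$, so $\mu\xi^k$ is a convex combination of $\mu\xi^{k-1}$ and $h$. Convexity of $\psi$ gives $(1+\mu)\Psi^k\le\Psi^{k-1}+\psi(h)$. By (13), this is $\Delta\Psi\le\psi(h)-b\Psi$. Inequality (14) with $h'=\mu\xi$ gives $\langle\xi,p\rangle\le\Psi+\pi/\mu$. Since $b\le\mu/2$,

$$\langle h-b\xi,p\rangle\ge\psi(h)+\pi-b\Psi-\tfrac b\mu\pi\ge\Delta\Psi+\tfrac12\pi.\tag{19}$$

Define the following sum of four nonnegative terms:

$$V^k=\Omega(v^k,\chi^k)+\tfrac1q\|\omega^k\|_-^2+b\|\xi^k\|_R^2+2r\Psi^k.$$

Combining (18) and (19),

$$r^2V^k+2r\|\dot\xi\|_R^2+r\pi\le V^{k-1}.\tag{20}$$

*Step 4: return to the iterates.* By (15), (17), (20) and $b\le r^2$,

$$\tfrac{1-\theta}2\|v^k\|_{H_a}^2\le F(v^k)\le\pi+\|\dot\xi\|_R^2+4b^2\|\xi\|_R^2\le4V^{k-1}.\tag{21}$$

At $k=0$ we have $\xi^0=-L_+v^0$ and $\omega^0=\phi^0$. Since $q\ge1$ and $3b\le r\mu$,

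$$V^0\le e^0+3b\|\xi^0\|_R^2+\tfrac{2r}\mu\psi(\mu\xi^0)\le e^0+\tfrac{2r}\mu F^*(-\mu L_+v^0).$$

By (5) and (11), $F(v)\ge\frac{(1-\theta)\mu}{2\theta}\|v\|_+^2$. Hence $F^*(-\mu L_+v^0)\le\frac{\theta\mu}{2(1-\theta)}\|v^0\|_+^2$, and $V^0\le re^0/(1-\theta)$. By (20), $V^k\le r^{-2k}V^0$. Now (21) at index $k+1$ and (4) give (8).

Finally, $\phi=\omega+a\chi$, $2a^2\le\nu$ and $q\le2$. So (16) yields $e^k\le2\|v^k\|_+^2+4V^k$, which gives the rate of $u^k$. This proves (a).

*Step 5: exactness.* On $\mathcal C$, condition (5) gives $Q\succeq P\succeq3a_*L_+$. So the matrix in (6) at $a_*$ is negative definite on $\mathcal C$. By Lemma 2(b), condition (6) holds at $a_*$, and part (a) applies. Definition (7) excludes the first alternative of that lemma. Hence some nonzero $v\in\mathcal S$ satisfies

$$\big(\tfrac1{a_*}L_-+a_*L_+\big)v\in Qv+\mathcal S^\perp=\partial f_{\rm stiff}(v).$$

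For $f_{\rm stiff}$ we have $x^*=g^*=0$. Put $v^k=(1+a_*)^{-k}v$ and $\phi^k=-v^k/a_*$. Since $v^k-v^{k-1}=-a_*v^k$, these sequences satisfy (3). $\square$

The same shifted function $F$ gives the best constant in the one-step inequality of [1, Theorem 1].

**Theorem 2.** Let Assumptions 1–4 hold and let $c>0$ be arbitrary. There is a largest $a>0$, denoted by $a_1$, such that

$$caL_+\preceq H_a\qquad\text{and}\qquad\tfrac caL_--c(2+a)L_+-Q\trianglerighteq0.\tag{22}$$

With $\delta_*=a_1(2+a_1)$, for all $k\ge0$,

$$(1+\delta_*)\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2.\tag{23}$$

For $f_{\rm soft}$ or for $f_{\rm stiff}$, equality holds at $k=0$ for some $u^0\ne u^*$. Thus no larger constant is valid.

*Proof.* Again take $c=1$. Both conditions in (22) hold for small $a$ by Lemma 2(a). They become stronger as $a$ grows, and the first fails for large $a$. The second matrix is negative definite on $\mathcal C$. By continuity and Lemma 2(b), the supremum $a_1$ is attained.

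Use (10)–(12) with $a=\mu=a_1$, and put $\hat\phi=\phi-\varepsilon v$. Then $h=-L_+\dot v-L_-\hat\phi$, and

$$\Delta\|\phi\|_-^2=\langle a\phi+v,(2+a)\phi-v\rangle_-=\delta_*\|\hat\phi\|_-^2+2r\langle v,\hat\phi\rangle_-.$$

Adding (10) for $\|v\|_+^2$ gives

$$\Delta e=\delta_*\|\hat\phi\|_-^2-\|\dot v\|_+^2-2r\langle h,v\rangle.\tag{24}$$

Let $d\in\mathcal S$. Convexity and (11) give

$$0\le F(v-d)\le F(v)-\langle h,d\rangle+\tfrac12\|d\|^2_{\tilde Q},\qquad F(v)+\langle h,d-v\rangle\le F(d)\le\tfrac12\|d\|^2_{\tilde Q}.$$

Together they imply $\langle h,v\rangle\ge2\langle h,d\rangle-\|d\|_{\tilde Q}^2$. Rescaling $d$, we get $\langle h,v\rangle\ge0$ and $\langle h,d\rangle^2\le\langle h,v\rangle\|d\|^2_{\tilde Q}$.

By (22), some $d\in\mathcal S\cap(\hat\phi+\mathcal C)$ satisfies

$$\|d\|_{\tilde Q}^2+2r\|d\|_+^2\le\big(\tfrac1a+\varepsilon\big)\|\hat\phi\|_-^2=\tfrac{2r}{\delta_*}\|\hat\phi\|_-^2.$$

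Therefore

$$\|\hat\phi\|_-^2=-\langle d,h\rangle-\langle d,\dot v\rangle_+\le\Big(\tfrac{2r}{\delta_*}\|\hat\phi\|_-^2\Big)^{1/2}\Big(\langle h,v\rangle+\tfrac1{2r}\|\dot v\|_+^2\Big)^{1/2}.$$

So (24) is nonpositive. Since $r^2=1+\delta_*$, this is (23).

By the maximality of $a_1$ and Lemma 2(b), one of two cases occurs.

- Some $v\ne0$ has $(H_a-aL_+)v=0$. Take $f_{\rm soft}$, with $(v^0,\phi^0)=r(v,-\varepsilon v)$ and $(v^1,\phi^1)=(v,\varepsilon v)$.
- Some nonzero $v\in\mathcal S$ has $(\frac1aL_--(2+a)L_+-Q)v\in\mathcal S^\perp$. Take $f_{\rm stiff}$, with $(v^0,\phi^0)=-r(v,v/a)$ and $(v^1,\phi^1)=(v,-v/a)$.

In both cases (3) holds at $k=1$, and $e^0=r^2e^1>0$. $\square$

It remains to show that Assumption 4 cannot be dropped.

**Theorem 3.** Let Assumption 1 hold, let $P_i\prec Q_i$ for all $i$, and suppose that Assumption 4 fails. For every $c>0$ and $a_0>0$, there is an admissible quadratic $f$, with unique solution $x^*=0$, for which (2) has a trajectory $x^k=(1+a)^{-k}x^0\ne0$ with $0<a\le a_0$.

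*Proof.* Suppose first that $\sum_iP_i$ is singular, and let $\Pi$ be the orthogonal projector onto $\bigcap_i\ker P_i$. Let $\eta>0$ be the smallest eigenvalue of $\frac caL_-+caL_+$. This matrix acts on each of the $N$ coordinates in the same way, so $\eta$ has an eigenvector $v$ whose blocks lie in $\mathrm{range}(\Pi)$.

Testing on $\mathcal C$ shows that $\eta\to0$ as $a\to0$. So $f_i(\tilde x)=\frac12\tilde x^T(P_i+\eta\Pi)\tilde x$ is admissible for small $a$, and $\sum_if_i$ is strongly convex. Since $\nabla f(v)=\eta v$, the sequences $v^k=(1+a)^{-k}v$ and $\phi^k=-v^k/a$ satisfy (3).

Otherwise there is a nonzero $n\in\mathcal S^\perp\cap\mathcal C^\perp$. Let $\Pi$ now be the orthogonal projector onto $\mathcal S^\perp$. Then $f(x)=\frac12x^T(Q+t\Pi)x$ is admissible for all $t>0$. It is also the stiff function for the data $(Q,Q+t\Pi,\mathbb R^{LN})$ in place of $(P,Q,\mathcal S)$, and these new data satisfy Assumption 4.

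Fix $a\le a_0$ with $a(3+2a)cL_+\preceq Q/2$. Each $\phi'\in n+\mathcal C$ has $\langle n,\phi'\rangle=\|n\|^2$, hence $\|\Pi\phi'\|\ge\|n\|$. Therefore

$$\phi'^T\big(\tfrac caL_-+caL_+-Q-t\Pi\big)\phi'\le\tfrac ca\|n\|_-^2-t\|n\|^2,$$

which is negative for large $t$. For the new data, $a_*\le a$ and (5) holds at $a_*$. Theorem 1(b) supplies the trajectory. $\square$

## 4. TUNING OF CONVERGENCE RATE

This section makes the exact range of $c$ explicit when $P\succ0$. The agents may still be nonsmooth. Let $\Lambda$ be any number with $L_+\preceq\Lambda P$ and $L_-\preceq\Lambda P$, and define

$$\Gamma=\max_{\phi\notin\mathcal C}\ \min_{\phi'\in\mathcal S\cap(\phi+\mathcal C)}\frac{\|\phi'\|_Q^2}{\|\phi\|_-^2},\qquad c_0=\frac13\sqrt{\frac\Gamma\Lambda}.\tag{25}$$

The product $\Gamma\Lambda$ is a joint condition number of the objectives and the network. It is at least $1$, because $\|\phi\|_-^2=\|\phi'\|_-^2\le\Lambda\|\phi'\|_Q^2$.

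**Corollary 1.** Let Assumptions 1–4 hold, with $P\succ0$ and $0<c\le c_0$. Then the exact worst-case rate is (9), where $c/\Gamma\le a_*\le3c/(2\Gamma)$, and

$$\|x^{k+1}-x^*\|_P^2\le216\,(1+a_*)^{-2k}\|u^0-u^*\|_G^2.$$

At $c=c_0$ we have $a_*\ge1/(3\sqrt{\Gamma\Lambda})$.

*Proof.* By (25), condition (6) holds for $a\le c/\Gamma$. Now take $a=3c/(2\Gamma)$. Then $a\le\frac12$ and $ca\Lambda\le\frac16$, so (5) holds with $\theta=\frac23$. For a maximizer $\phi$ in (25) and every $\phi'\in\mathcal S\cap(\phi+\mathcal C)$, the form in (6) is at most

$$\tfrac23\Gamma\|\phi\|_-^2-\tfrac56\|\phi'\|_Q^2<0.$$

Hence $a_*\le a$, and Theorem 1(b) applies with $\theta=\frac23$. $\square$

Consider the setting of [1]. Let $\lambda$ be the smallest nonzero eigenvalue of $L_-$ and $\sigma$ the largest eigenvalue of $L_+$, so that $\kappa_G^2=\sigma/\lambda$. Then $\Gamma=M_f/\lambda$. Taking absolute values entrywise shows that $L_-\preceq\sigma I$, so we may use $\Lambda=\sigma/m_f$. The choice

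$$c=\frac13\sqrt{\frac{m_fM_f}{\sigma\lambda}}\qquad\text{gives}\qquad\frac1{3\sqrt{\kappa_f}\,\kappa_G}\le a_*\le\frac1{2\sqrt{\kappa_f}\,\kappa_G}.$$

The number of iterations per digit of accuracy is then of order $\sqrt{\kappa_f}\,\kappa_G$. The bound in [1, 2] is of order $\kappa_G^2+\kappa_f\kappa_G$.

## 5. EXAMPLES

We evaluate the results analytically on two families of problems.

First, take a $d$-regular network with $L\ge3$ in the setting of [1]. Here $L_+=2dI-L_-$, so all conditions decouple in an eigenbasis of $L_-$. For $c\le c_0$, the exact rate (9) has

$$a_*=\frac{2c\lambda}{M_f+\sqrt{M_f^2-4c^2\lambda(2d-\lambda)}}.$$

In Theorem 2, $a_1$ is the smaller of $m_f/(2cd)$ and the positive root of $c(2d-\lambda)a(2+a)+M_fa=c\lambda$. In particular, $\delta_*\le\lambda/(2d-\lambda)$ for every $c$. On a ring, the one-step inequality can therefore certify at most $\delta_*=O(L^{-2})$. Theorem 1 with $c=c_0$ gives $a_*\ge\sin(\pi/L)/(3\sqrt{\kappa_f})$.

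On these networks we can also bound what is lost outside the exact range. Let $\bar a>0$ solve $\bar a(3+2\bar a)=m_f/(2cd)$, so that (5) means $a<\bar a$. If Theorem 1(b) does not apply, then $a_*\ge\bar a$, and (8) holds for every $a<\bar a$. On the other hand, $f_{\rm soft}$ started at a nonzero point of $\mathcal C$ with $\beta^0=0$ converges with the factor $(1+m_f/(2cd))^{-1}$. So the worst-case factor is $(1+a)^{-1}$ for some $a$ between $\bar a$ and $(3+2\bar a)\bar a$. We do not determine its exact value throughout this range.

Second, let every agent be nonsmooth, with $f_i(\tilde x)=\ell_i(\tilde x)+\rho_i(\tilde x_{[i]})$. The blocks are disjoint, each $\rho_i$ is an arbitrary proper closed convex function, and $\ell_i$ is $m_f$-strongly convex with an $M_{f_i}$-Lipschitz gradient. To bound $\Gamma$, subtract from each coordinate of $\phi$ its value at the agent $o$ that owns the coordinate, or at any agent if it has no owner. The result lies in $\mathcal S$. In each coordinate, $(\phi_i-\phi_o)^2\le R^{\rm eff}_{io}\|\phi\|_-^2$, where $R^{\rm eff}_{io}$ is the effective resistance between $i$ and $o$. Hence

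$$\Gamma\le\max_o\sum_{i=1}^LM_{f_i}R^{\rm eff}_{io}.$$

On a line network this is at most $L^2\bar M$, where $\bar M$ is the average of the $M_{f_i}$, and we may take $\Lambda=4/m_f$. At $c=c_0$, Corollary 1 gives

$$a_*\ge\frac1{6L\sqrt{\bar M/m_f}}.$$

This guarantee has the same order in $L$ as for smooth objectives, and it involves the average smoothness constant in place of the largest one.
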